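\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,tcolorbox}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=green!50!black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\sq}[1]{\textcolor{#1}{\rule{6pt}{6pt}}~}

\title{The Communication Cost of Time Parallelism:\\
An Exact Speedup Law for Multiple Shooting\\ on High--Dimensional Unitary Flows}
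\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method for multiple shooting uses a full Jacobian on every time interval, and many parallel--in--time methods are designed to avoid this quadratic cost. We determine how far the cost can be reduced for linear, norm--preserving differential equations in $\bC^d$. Each of $N$ workers knows the flow over one interval. Computation is free, and the workers exchange $Rd^2$ nats per interval in total. For all $N$ and all $d\ge2$, every randomized method with root mean square error at most $1/2$ needs $\frac34Ne^{-O(R)}-1$ iterations in the worst case. We then find the optimal speedup exactly, in the limit where first $d\to\infty$, then $N\to\infty$, and then the error tends to zero. The ratio of $N$ to the number of iterations tends to $1/(1-R)$ for $0<R\le1/4$, and to $1/(e^{1/2-2R}-\frac14e^{1-4R})$ for $R\ge 1/4$. At high rates, each additional bit per Jacobian entry thus multiplies the speedup by about four. The optimum is attained by the parareal iteration with an optimally compressed Jacobian as its coarse solver. We derive consequences for Jacobian--free methods, for contracting linear dynamics and for fixed point tracking.
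\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\begin{center}\small
\textit{The fundamental problem of communication is that of reproducing at one point either exactly or approximately a message selected at another point. \citealp{shannon1948}}
\end{center}
The \textit{multiple shooting layers} (MSLs) of \citet{massaroli2021} solve an initial value problem by integrating on all sub--intervals at once and then correcting the mismatches. They come in two forms. The first computes the Jacobian of every sub--interval flow, at a memory cost quadratic in the state dimension. The second, meant for high dimensions, replaces the Jacobians by the coarse solver of the \textit{parareal} method \citep{lions2001}. The same choice recurs in later work on parallel sequence models, where full Jacobians \citep{lim2024} have been replaced by diagonal ones \citep{gonzalez2024} or by Broyden approximations \citep{tanoh2026}.

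How much must be known about the Jacobians to obtain a given speedup? The question is most pressing for conservative dynamics, where errors are never damped and parareal is known to struggle \citep{gander2007,ruprecht2018}. An analysis of one method cannot answer it, since a better coarse solver or a different iteration might always exist. We answer it for \textit{all} methods, on linear norm--preserving equations in $\bC^d$, by counting the bits that leave the sub--intervals.

\paragraph{\sq{teal}Quadratic communication is necessary}
With $N$ sub--intervals, sequential integration takes $N$ rounds. We prove that any method with error $\varepsilon$ which exchanges $o(d^2)$ bits per sub--interval needs $(1-\varepsilon^2-o(1))N-1$ rounds. More generally, the speedup is at most exponential in the number of bits per Jacobian entry (Theorem \ref{th:finite}). This holds for every $N$ and every $d\ge2$. The method may be randomized and adaptive, it may compute without limit, and it may spend any number of rounds on building a coarse solver before the input arrives.

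\paragraph{\sq{orange}An exact law, attained by parareal}
In high dimension, over long horizons and at small error, the optimal speedup is exactly the signal--to--noise ratio of the best compression of a random unitary matrix at the given bit rate (Theorem \ref{th:exact}). We compute this ratio in closed form. Parareal attains it, so in this limit nothing is gained by refining the coarse solver adaptively or by using another iteration.

\paragraph{\sq{gray}Scope}
The results concern the worst case over all unitary flows, and speedup is measured in rounds. The lower bounds therefore apply to every general--purpose method that must handle these linear problems. They do not apply to a structured family whose flows have short descriptions, such as one fixed partial differential equation. The compression that attains the optimum is not claimed to be computationally efficient.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
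\section{Multiple Shooting with a Bit Budget}
We study the initial value problem
\begin{equation}\label{eq:ivp}
\dot z(t)=-\mathrm{i}H(t)z(t),\qquad z(0)=z_0\in\bC^d,\qquad \|z_0\|=1,
\end{equation}
where $H(t)$ is Hermitian. In real coordinates this is a linear Hamiltonian system of dimension $2d$ that preserves the Euclidean norm. Fix times $0=t_0<\dots<t_N$ and put $z_n=z(t_n)$. Then
\[
z_n=U_nz_{n-1},\qquad n=1,\dots,N,
\]
where $U_n$ lies in the unitary group $\UU(d)$. The matrix $U_n$ is both the flow over $[t_{n-1},t_n]$ and its Jacobian. Every sequence of unitary matrices arises in this way, already with intervals of unit length and $\|H(t)\|\le\pi$. The task is to find shooting parameters $B=(b_1,\dots,b_N)$ with $b_n\approx z_n$.

\begin{tcolorbox}
\begin{definition}[Time--parallel method]\label{def:method}
There are $N$ workers, and worker $n$ knows $U_n$. They share a \emph{board}, which initially holds a random seed. In a \emph{round}, all workers simultaneously append binary messages to the board. A message is a measurable function of the worker's flow and of the board before the round, and it belongs to a prefix--free set determined by that board. A method runs as follows.
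\begin{enumerate}
\item A \emph{setup} of finitely many rounds is performed.
\item The input $z_0$ is put on the board.
\item $K$ further rounds, called \emph{iterations}, are performed.
\item The output $B$ is computed from the board.
\end{enumerate}
The method has \emph{rate} $R$ and \emph{error} $\varepsilon$ if, for all $U_1,\dots,U_N$ and all unit $z_0$,
\[
\ln2\cdot\bE[\text{total length of all messages}]\le RNd^2,
\qquad \max_n\bE\|b_n-z_n\|^2\le\varepsilon^2 .
\]
We write $K^*(N,d,R,\varepsilon)$ for the least $K$ for which such a method exists.
\end{definition}
\end{tcolorbox}

Expectations here are over the seed. A rate $R$ corresponds to $\beta=R/\ln2$ bits per complex Jacobian entry, and we call $N/K$ the \textit{speedup}. The rounds of the setup are free, but its bits are counted. Anything computed from the board is free. In particular, a coarse solver costs only the bits that describe it. A sweep that consults the true flows one after another costs one round per sub--interval.

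\paragraph{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order and $\tau(A)=\tr(A)/d$. For a probability measure $\mu$ on $\UU(d)$, $\KL(\mu)$ is its relative entropy with respect to Haar measure, in nats.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Realization and Limits of Time Parallelism}
We first describe a method, and then show that in high dimension no other method does better.

\subsection{Forward Model}
\paragraph{Parareal with compressed Jacobians}
Suppose that during the setup worker $n$ publishes an approximation $G_n$ of $U_n$. The parareal iteration starts from $b_n^0=G_nb_{n-1}^0$ and continues with
\begin{equation}\label{eq:parareal}
b_n^{k}=U_nb_{n-1}^{k-1}+G_n\big(b_{n-1}^{k}-b_{n-1}^{k-1}\big),\qquad k\ge1,
\end{equation}
where $b_0^k=z_0$ for all $k\ge0$. In each iteration a worker publishes the single vector $U_nb_{n-1}^{k-1}$. If $G_n$ is a conditional mean of $U_n$, the error can be computed exactly.

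\begin{proposition}[Binomial error law]\label{prop:binomial}
Let $(U_n,W_n)$, $n=1,\dots,N$, be independent pairs of random unitary matrices. Suppose that $G_n:=\bE[U_n\mid W_n]=\sqrt{1-D}\,W_n$ for a number $D\in[0,1]$. Then the iterates \eqref{eq:parareal} satisfy
\[
\bE\|z_n-b_n^k\|^2=\bP\big(\Bin(n,D)>k\big).
\]
\end{proposition}

On each sub--interval, a fraction $D$ of the energy of the solution waits for one iteration and the rest passes at once. About $DN$ iterations are therefore needed.

\paragraph{The best coarse solver at a given rate}
Define
\begin{equation}\label{eq:D}
D(R)=\begin{cases}
1-R, & 0\le R\le\frac14,\\[2pt]
e^{\frac12-2R}-\frac14e^{1-4R}, & R\ge\frac14,
\end{cases}
\end{equation}
and $D(\infty)=0$. This function is continuous, decreasing and convex. It is the limiting distortion--rate function of Haar measure.

\begin{proposition}[Compression of a unitary flow]\label{prop:rd}
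The following hold as $d\to\infty$.
\begin{enumerate}
\item[(a)] Every probability measure $\mu$ on $\UU(d)$, with mean $G$, satisfies
\[
\tau(I-G^*G)\ge D\big(\KL(\mu)/d^2\big)-o(1),
\]
uniformly in $\mu$.
\item[(b)] Fix $r>0$ and let $U$ be Haar distributed. With a shared seed, a prefix--free message of expected length $(r+o(1))d^2/\ln2$ can describe a unitary matrix $W$ such that $\bE[U\mid W]=\sqrt{1-D_d}\,W$, where $D_d\to D(r)$.
\end{enumerate}
\end{proposition}

The change of formula at $R=1/4$ is the third--order phase transition of \citet{gross1980} and \citet{wadia1980}. Proposition \ref{prop:binomial} is proved in Appendix \ref{asec:upper} and Proposition \ref{prop:rd} in Appendix \ref{asec:rd}.

\subsection{Properties of All Time--Parallel Methods}
\paragraph{A bound for every size}
Our first theorem has no asymptotic assumption.

\begin{theorem}[Quadratic communication is necessary]\label{th:finite}
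Let $N\ge1$, $d\ge2$, $R\ge0$ and $0<\varepsilon<1$. Every method with rate $R$ and error $\varepsilon$ satisfies
\[
K+1\ \ge\ (1-\varepsilon^2)\,N\exp\Big(-\frac{320R}{1-\varepsilon^2}\Big).
\]
This remains true if only $b_N$ is required to be accurate.
\end{theorem}

The constant has not been optimized. We will use the following special case:
\begin{equation}\label{eq:thousand}
\text{error }\tfrac12\text{ with at most }Nd^2/1000\text{ bits in expectation}\quad\Longrightarrow\quad K+1\ge N/2 .
\end{equation}

\paragraph{The exact law}
In high dimension the method of the previous subsection is optimal, including the constant.

\begin{theorem}[Optimal speedup]\label{th:exact}
Fix $N\ge1$, $R>0$ and $0<\varepsilon<1$, and write $K^*=K^*(N,d,R,\varepsilon)$. Then
\[
N\big(D(R)-\varepsilon^2\big)-1\ \le\ \liminf_{d\to\infty}K^*\ \le\ \limsup_{d\to\infty}K^*\ \le\ ND(R)+\sqrt{N\ln(2/\varepsilon)}+2 .
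\]
The lower bound holds even if only $b_N$ is required to be accurate. The upper bound is attained by a rounded form of \eqref{eq:parareal} with one setup round. In particular, if first $d\to\infty$, then $N\to\infty$ and then $\varepsilon\to0$, the optimal speedup $N/K^*$ tends to $1/D(R)$.
\end{theorem}

For many bits per entry, the limiting speedup is asymptotic to $4^{\beta}/\sqrt e$. Some values are listed in Table \ref{tab:values}.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Bits per Jacobian entry, $\beta$ & $\to0$ & $0.1$ & $1$ & $2$ & $4$\\
\midrule
Optimal speedup, $1/D(\beta\ln2)$ & $1$ & $1.07$ & $2.70$ & $9.96$ & $156$\\
\bottomrule
\end{tabular}
\caption{\footnotesize The limiting speedup of Theorem \ref{th:exact}, evaluated from \eqref{eq:D}.}
\label{tab:values}
\end{table}

\paragraph{Why no method does better}
Whatever the method, the best estimate of $z_n$ after $k$ iterations is its conditional mean given the board. The sum over $k$ of its squared errors measures the mean time at which the solution reaches $t_n$. We show that sub--interval $n$ adds to this time at least the distortion with which the board finally describes $U_n$, up to $\varepsilon^2$. This requires that the unknown part of $z_{n-1}$ be spread over all directions. If it were confined to a small known subspace, worker $n$ could describe $U_n$ on that subspace alone and save most of its bits.

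An adaptive method can create such subspaces. We remove them by giving the method extra information after every round, chosen by a variational principle that also bounds its cost. For Theorem \ref{th:finite} this keeps the variance in every direction within a constant factor of its initial value $1/d$. For Theorem \ref{th:exact} the factor must be $1+o(1)$ in an averaged sense. There we choose the extra information so that every conditional law satisfies a Hanson--Wright inequality, and we propagate the resulting concentration along the time axis. The proofs are in Appendix \ref{asec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}
The three corollaries below follow from Theorem \ref{th:finite} and are proved in Appendix \ref{asec:cor}.

\subsection{Jacobian--Free and Quasi--Newton Methods}
A worker may publish flow values, the diagonal of its Jacobian, a low--rank factor or any other summary. Only the size of the summary matters.

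\begin{corollary}\label{cor:free}
Let $d\ge2$ and consider a method with error $1/2$.
\begin{enumerate}
\item[(a)] If each worker writes at most $s$ bits in the setup and at most $s$ bits in each iteration, then $K+1\ge\min\{N/2,\ d^2/(1000s)\}$.
\item[(b)] Suppose that the flows are accessed only through products $U_nv$ and $U_n^*v$, returned with $w$ bits per real coordinate. If $K+1<N/2$, then on some input the expected number of products exceeds $Nd/(2000w)$.
\end{enumerate}
\end{corollary}

Sequential integration uses $N$ products, and forming all Jacobians uses $Nd$. At fixed precision, a speedup above two already costs a constant fraction of the latter.

\subsection{Contracting Dynamics}
If the flows contract by a factor $\lambda<1$, the plain Jacobi iteration, which is \eqref{eq:parareal} with $G_n=0$, has error at most $\lambda^k$ after $k$ iterations. It uses no Jacobian at all. In the worst case, subquadratic information does not improve its asymptotic rate.

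\begin{corollary}\label{cor:contract}
Let $d\ge2$, $0<\lambda<1$ and $0<\varepsilon<\delta<1$. Suppose that a method has error $\varepsilon$ on all recurrences $z_n=\lambda U_nz_{n-1}$ with $U_n$ unitary and $\|z_0\|=1$. Suppose also that \emph{each} worker writes at most $Rd^2/\ln2$ bits in expectation. Then
\[
K+1\ \ge\ (1-\delta^2)\exp\Big(-\frac{320R}{1-\delta^2}\Big)\min\Big\{N,\Big\lfloor\frac{\ln(\delta/\varepsilon)}{\ln(1/\lambda)}\Big\rfloor\Big\}.
\]
\end{corollary}

\subsection{Fixed Point Tracking}
\citet[Theorem 1]{massaroli2021} show that if the model parameters move by $O(\eta)$ in a training step, one Newton iteration from the previous solution leaves an error $O(\eta^2)$. Their proof uses only the size of the step. We show that, with too few bits, such a guarantee is replaced by an error of first order in $\eta$.

In the \textit{tracking problem} the input $z_0$ is fixed and all flows start at the identity. At each training step every $U_n$ changes arbitrarily within $\UU(d)$, by at most $\eta$ in operator norm. The workers then perform one round, and the current $z_N$ is estimated from the board. The board is never erased.

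\begin{corollary}\label{cor:track}
Let $d\ge3$, $N\ge8$ and $0<\eta\le1$. Suppose that each worker writes at most $s$ bits per training step, where $s(N+1/\eta)\le10^{-5}d^2$. Then for some admissible sequence of flows, the root mean square tracking error at some step is at least $\min\{1,N\eta\}/24$.
\end{corollary}

On these linear problems, one exact Newton iteration per step tracks with no error.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Work}
\paragraph{Parallel--in--time integration \& coarse solvers}
Parallel shooting goes back to \citet{nievergelt1964} and \citet{chartier1993}, and parareal to \citet{lions2001}. Its weak performance on wave--like problems is analyzed by \citet{gander2007} and \citet{ruprecht2018}. \citet{southworth2019} gives necessary and sufficient conditions for the convergence of parareal and multigrid reduction in time on linear problems. These works fix the iteration and relate its convergence to a given coarse solver. We optimize over the coarse solver and the iteration together.

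\paragraph{Time--parallelization in neural models}
\citet{gonzalez2025} and \citet{lu2026} relate the stability of a system to the conditioning of its matching problem. \citet{kung1976} and \citet{merrill2026} identify obstructions to parallelism that come from nonlinearity. The obstruction found here is of another kind. Our problems are linear and neutrally stable, and Newton's method solves them in one iteration. The entire difficulty lies in the information carried by the Jacobians.

\paragraph{Communication and memory}
The problem is a continuous relative of pointer chasing \citep{nisan1993}. The closest result we know is that of \citet{langberg2019}. They prove tight round bounds for the exact product of a vector with a chain of matrices over $\mathbb F_2$, held by players on a line network, by a min--entropy argument. Here the answer is approximate and every message is broadcast. Partial knowledge of a matrix is then useful, and a continuous tradeoff appears. In a similar spirit, \citet{marsden2022} show that query--efficient convex optimization needs superlinear memory.

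\paragraph{Tools}
Simplifying a measure by revealing a little information is the idea of the pinning lemma \citep{montanari2008,raghavendra2012} and of the decompositions of \citet{eldan2020} and \citet{elalaoui2022}. Our Lemma \ref{lem:mixture} is the classical optimality condition of rate--distortion theory and of maximum likelihood for mixtures \citep{csiszar1974,lindsay1983}. We apply it with losses designed to produce concentration. Proposition \ref{prop:rd} combines the Gross--Witten--Wadia integral, made rigorous by \citet{johansson1998}, with a coupling theorem of \citet{odonnell2016} and a coding theorem of \citet{li2018}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
On general unitary flows, a substantial time--parallel speedup requires a number of bits per sub--interval that is quadratic in the dimension. In high dimension the exchange rate between bits and iterations is the distortion--rate function of Haar measure, and parareal achieves it. A method that avoids the quadratic cost must therefore use structure beyond linearity and conservation of the norm. It remains open whether the exact constant persists when $N$ grows together with $d$, and what the exact law is for tracking.

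%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\newpage
\noindent\rule{\columnwidth}{3pt}
\begin{center}
{\Large\bf The Communication Cost of Time Parallelism}\\[3pt]
{\Large\emph{Supplementary Material}}
\end{center}
\rule{\columnwidth}{1pt}
\appendix

\section{Proofs}\label{asec:proofs}
In Appendices \ref{asec:delay}--\ref{asec:lower} we fix a method with rate $R$, with $K$ iterations and with $\bE\|b_N-z_N\|^2\le\varepsilon^2$. We run it on independent Haar matrices $U_1,\dots,U_N$ and an independent $z_0$ that is uniform on the unit sphere.

\subsection{The Delay Inequality}\label{asec:delay}
\paragraph{The augmented board}
Let $\cF_{-1}$ be generated by the seed and the setup messages. At \textit{step} $0$ the input is published; we regard it as the message of a worker $0$ who holds $z_0$. At step $k=1,\dots,K$ the messages of iteration $k$ are published.

At every step $k\ge0$ we also let worker $n\ge1$ publish extra \textit{signals}. They are generated from $U_n$, from $\cF_{k-1}$ and from fresh private randomness, and the method ignores them. Let $\cF_k$ be generated by everything published up to step $k$, and let $\mu_n^k$ be the conditional law of $U_n$ given $\cF_k$.

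Given the past, each output depends only on the data and the private randomness of its author. By induction over the rounds this gives the following product structure.
\begin{itemize}
\item[(P)] Given $\cF_k$, the variables $z_0,U_1,\dots,U_N$ are independent. Given $\cF_{k-1}$, the pairs formed by each worker's data and its output at step $k$ are independent. The law $\mu_n^k$ is determined by $\cF_{k-1}$ and the output of worker $n$ at step $k$.
\end{itemize}
By the chain rule, $\bE\,\KL(\mu_n^K)$ is the sum, over the outputs of worker $n$, of the mutual information between $U_n$ and that output given the past. A prefix--free message contributes at most $\ln 2$ times its expected length. Hence
\begin{equation}\label{eq:info}
\sum_{n=1}^N\bE\,\KL(\mu_n^K)\ \le\ RNd^2+(\text{information carried by the signals}).
\end{equation}

\paragraph{Posterior trajectories}
For $-1\le k\le K$ put
\begin{align*}
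G_n^k&=\bE[U_n\mid\cF_k], & \Delta_n^k&=U_n-G_n^k, & \Gamma_n^k&=I-(G_n^k)^*G_n^k,\\
m_n^k&=\bE[z_n\mid\cF_k], & e_n^k&=z_n-m_n^k, & C_n^k&=\bE[e_n^k(e_n^k)^*\mid\cF_k].
\end{align*}
Note that $0\preceq\Gamma_n^k\preceq I$ and $\|e_n^k\|\le2$. By (P),
\begin{equation}\label{eq:rec}
m_n^k=G_n^km_{n-1}^k,\qquad e_n^k=G_n^ke_{n-1}^k+\Delta_n^kz_{n-1}.
\end{equation}
Given $\cF_{-1}$, each $z_n$ is uniform on the sphere, so $m_n^{-1}=0$ and $C_n^{-1}=I/d$. Also $e_0^k=0$ for $k\ge0$. Since $\bE\|e_n^k\|^2=1-\bE\|m_n^k\|^2$, we have
\begin{equation}\label{eq:increment}
\bE\|e_n^k\|^2-\bE\|e_{n-1}^k\|^2=\bE\big[(m_{n-1}^k)^*\,\Gamma_n^k\,m_{n-1}^k\big]\ge0 .
\end{equation}
The conditional mean is the best estimator, so $\bE\|e_n^K\|^2\le\bE\|e_N^K\|^2\le\varepsilon^2$ for all $n$.

For $0<\omega\le1$ let
\[
h(\gamma)=\frac{\omega\gamma}{\omega+(1-\omega)\gamma}.
\]
This function is operator monotone and operator concave on $[0,\infty)$. It satisfies $0\le h(\gamma)\le\gamma$ and $h(1)=\omega$. For $\omega=1$ it is the identity.

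\begin{lemma}[Delay inequality]\label{lem:delay}
Let $L\ge1$ and $\zeta\ge0$. Suppose that for all $n$, all $k$ and all $\cF_k$--measurable $A$ with $0\preceq A\preceq I$,
\begin{equation}\label{eq:spread}
\bE\big[(e_n^k)^*Ae_n^k\big]\le L\,\bE\,\tau(A)+\zeta .
\end{equation}
Then
\[
K+1\ \ge\ \sum_{n=1}^N\Big(\omega(1-\varepsilon^2)-L\,\bE\,\tau\big(\omega I-h(\Gamma_n^K)\big)\Big)-N(K+1)\zeta .
\]
\end{lemma}
\begin{proof}
Let $\Theta_n=\sum_{k=0}^K\bE\|e_n^k\|^2$, so that $\Theta_0=0$ and $\Theta_N\le K+1$. Fix $n\ge1$ and abbreviate $m^k=m_{n-1}^k$, $C^k=C_{n-1}^k$ and $H^k=h(\Gamma_n^k)$.

The process $m^k(m^k)^*+C^k=\bE[z_{n-1}z_{n-1}^*\mid\cF_k]$ is a martingale. Therefore
\[
\bE[m^k(m^k)^*\mid\cF_{k-1}]\succeq C^{k-1}-\bE[C^k\mid\cF_{k-1}].
\]
By (P), $H^k$ is independent of $(m^k,C^k)$ given $\cF_{k-1}$. This is where we use that the messages of a round are simultaneous. With \eqref{eq:increment} and $\Gamma_n^k\succeq H^k\succeq0$ we obtain
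\[
\Theta_n-\Theta_{n-1}\ \ge\ \sum_{k=0}^K\bE\tr\big(H^k(C^{k-1}-C^k)\big).
\]
Put $A^k=H^k-\bE[H^{k+1}\mid\cF_k]$. Summation by parts turns the right--hand side into
\begin{equation}\label{eq:abel}
\bE\tr(H^{-1}C^{-1})-\bE\tr(H^KC^K)-\sum_{k=-1}^{K-1}\bE\tr(A^kC^k),
\end{equation}
where the superscript $-1$ is the step index.

Since $G_n^k$ is a martingale, $\bE[\Gamma_n^{k+1}\mid\cF_k]\preceq\Gamma_n^k$. Operator concavity and monotonicity of $h$ then give $A^k\succeq0$, and clearly $A^k\preceq I$. So \eqref{eq:spread} applies to each term of the sum in \eqref{eq:abel}, and the quantities $\bE\,\tau(A^k)$ telescope. The first term of \eqref{eq:abel} is $a:=\bE\,\tau(H^{-1})\le\omega$, and $\bE\tr(H^KC^K)\le\omega\varepsilon^2$. Hence
\[
\Theta_n-\Theta_{n-1}\ \ge\ a-\omega\varepsilon^2-L\big(a-\bE\,\tau(H^K)\big)-(K+1)\zeta .
\]
As $L\ge1$, replacing $a$ by $\omega$ does not increase the right--hand side. Summing over $n$ finishes the proof.
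\end{proof}

\subsection{Regularizing the Posteriors}\label{asec:mixture}
We choose the signals so as to obtain \eqref{eq:spread}. Let $\Xi$ be an open subset of a Euclidean space. A \textit{loss} is a continuous function $\ell:\Xi\times\UU(d)\to\bR$ such that $\ell(\xi,U)\to\infty$, uniformly in $U$, as $\xi$ leaves every compact subset of $\Xi$. Put
\[
\Lambda(\mu)=\min_{\xi\in\Xi}\int\ell(\xi,U)\,\mu(\mathrm{d}U).
\]

\begin{lemma}[Optimal signals]\label{lem:mixture}
For $U\sim\mu$ there is a jointly distributed $\xi\in\Xi$ with the following properties, where $\mu_\xi$ is the conditional law of $U$ given $\xi$.
\begin{enumerate}
\item[(a)] Almost surely, $\int e^{\ell(\xi,U)-\ell(\xi',U)}\mu_\xi(\mathrm{d}U)\le1$ for all $\xi'\in\Xi$. In particular, $\xi$ minimizes the expected loss under $\mu_\xi$.
\item[(b)] The mutual information satisfies $I(U;\xi)\le\Lambda(\mu)-\bE\,\Lambda(\mu_\xi)$.
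\end{enumerate}
\end{lemma}
\begin{proof}
Extend $e^{-\ell}$ by zero to the one--point compactification of $\Xi$. For a probability measure $q$ on this compact space let
\[
Z_q(U)=\int e^{-\ell(\xi,U)}q(\mathrm{d}\xi),\qquad J(q)=\int\ln Z_q\dd\mu .
\]
The function $e^J$ is jointly continuous in $(\mu,q)$ for the weak topologies. So $J$ has a maximizer $q$, which can be chosen as a Borel function of $\mu$ by the measurable maximum theorem. The maximizer has no mass at infinity, since removing such mass and renormalizing would increase $J$. Thus $Z_q$ is continuous and positive.

Differentiating $J$ at $q$ towards the point mass at $\xi'$ gives
\[
c(\xi'):=\int\frac{e^{-\ell(\xi',U)}}{Z_q(U)}\,\mu(\mathrm{d}U)\le1\qquad\text{for all }\xi'.
\]
Since $\int c\dd q=1$, we have $c=1$ almost everywhere for $q$. Give $(U,\xi)$ the density $e^{-\ell(\xi,U)}/Z_q(U)$ with respect to $\mu\otimes q$. Its marginals are $\mu$ and $q$, and $\mu_\xi=e^{-\ell(\xi,\cdot)}\mu/Z_q$. The integral in (a) equals $c(\xi')$, and minimality follows from Jensen's inequality. Finally,
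\[
I(U;\xi)=-\bE\,\ell(\xi,U)-J(q)=-\bE\,\Lambda(\mu_\xi)-J(q),
\]
and $J(q)\ge-\Lambda(\mu)$ by comparison with point masses.
\end{proof}

To \textit{regularize with $\ell$} means the following. At every step $k\ge0$, each worker $n\ge1$ ends its output with the signal $\xi$ of Lemma \ref{lem:mixture}. The lemma is applied to the law of $U_n$ given $\cF_{k-1}$ and the rest of that worker's output at step $k$. Then every $\mu_n^k$ with $k\ge0$ satisfies (a).

The function $\Lambda$ is concave, so no output increases its expectation. The bounds (b) therefore telescope:
\begin{equation}\label{eq:telescope}
(\text{information in all signals $\xi$ of worker $n$})\ \le\ \Lambda(\mathrm{Haar})-\bE\,\Lambda(\mu_n^K).
\end{equation}
This bound does not depend on the number of steps.

\subsection{Proof of Theorem \ref{th:finite}}\label{asec:finite}
Fix $\kappa>0$. Let $\xi=(Y,P)$, where $Y\in\bC^{d\times d}$ and $P\in\bC^{d\times d}$ is Hermitian positive definite. Regularize with the loss
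\[
\ell(\xi,U)=\frac d8\Big[\tr\Big(P^{-1}\big((U-Y)(U-Y)^*+\kappa I\big)\Big)+\ln\det P\Big].
\]
Under a law $\mu$ with mean $G$, the expected loss has the unique minimizer $Y=G$, $P=I-GG^*+\kappa I$. Consequently
\[
\Lambda(\mu)=\tfrac d8\big[d+\ln\det(I-G^*G+\kappa I)\big].
\]

\paragraph{Step 1: the errors are spread out}
Fix $n\ge1$ and $k\ge0$, condition on $\cF_k$, and drop the indices from $G_n^k$ and $\Delta_n^k$. Apply Lemma \ref{lem:mixture}(a) with $\xi'=(G+sPW,P)$, where $s\in\bR$ and $W\in\bC^{d\times d}$:
\[
\bE\exp\Big(\tfrac d8\big[2s\re\tr(W^*\Delta)-s^2\tr(W^*PW)\big]\Big)\le1 .
\]
Expanding to second order in $s$ gives $\bE(\re\tr W^*\Delta)^2\le\frac4d\tr(W^*PW)$. Use this for $W=uv^*$ and $W=\mathrm{i}uv^*$ with $\|v\|=1$, and add the results. We obtain $\bE|u^*\Delta v|^2\le\frac8d\,u^*Pu$, that is,
\[
\bE[\Delta vv^*\Delta^*]\preceq\tfrac8d\,(I-GG^*+\kappa I).
\]
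In \eqref{eq:rec}, $\Delta$ has mean zero and is independent of the unit vector $z_{n-1}$. Hence
\[
C_n^k\preceq G\,C_{n-1}^kG^*+\tfrac8d\,(I-GG^*+\kappa I).
\]
Starting from $C_0^k=0$, induction gives $C_n^k\preceq\frac8d(1+n\kappa)I$. This bound also holds for $k=-1$. Thus \eqref{eq:spread} holds with $L=8(1+N\kappa)$ and $\zeta=0$.

\paragraph{Step 2: the signals are cheap}
Let $X=\frac1N\sum_n\bE\,\tau(-\ln\Gamma_n^K)$. For $0\le\gamma\le1$ we have $(1+\kappa)/(\gamma+\kappa)\le\min\{1/\gamma,\,1+1/\kappa\}$. By \eqref{eq:telescope}, the information in the signals is therefore finite and at most $Nd^2X/8$. By Lemma \ref{lem:logdet} in Appendix \ref{asec:logdet} and by \eqref{eq:info}, $X$ is finite and
\[
\tfrac14Nd^2X\le\sum_n\bE\,\KL(\mu_n^K)\le RNd^2+\tfrac18Nd^2X .
\]
Hence $X\le8R$.

\paragraph{Step 3: conclusion}
For $\gamma=e^{-u}$ with $u\ge0$,
\[
1-\frac{h(\gamma)}\omega=\frac{\omega(e^u-1)}{1+\omega(e^u-1)}\le\min\{1,\omega(e^u-1)\}\le\frac u{\ln(1+1/\omega)},
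\]
where the last step uses the convexity of $e^u$. Insert this and $X\le 8R$ in Lemma \ref{lem:delay}, and let $\kappa\to0$. With $x=64R/(1-\varepsilon^2)$ we get
\[
K+1\ \ge\ (1-\varepsilon^2)N\cdot\omega\Big(1-\frac x{\ln(1+1/\omega)}\Big)\qquad\text{for all }0<\omega\le1 .
\]
If $x\le1/3$, take $\omega=1$ and use $1-x/\ln2\ge e^{-5x}$. If $x>1/3$, take $\omega=e^{-2x}$, which gives a factor of at least $\frac12e^{-2x}\ge e^{-5x}$. \qed

\subsection{Proof of Theorem \ref{th:exact}: Lower Bound}\label{asec:lower}
Here $N$ is fixed and $d\to\infty$. We may assume that $K\le N$. Fix $0<\alpha\le1/2$. All $o(1)$ terms are uniform over methods. At each step $k\ge0$, worker $n$ publishes two signals.

The first signal is a point nearest to $U_nm_{n-1}^{k-1}$ in a fixed $1/d$--net of the unit ball of $\bC^d$. It carries at most $2d\ln(3d)$ nats, and it ensures that
\begin{equation}\label{eq:eager}
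\|\Delta_n^km_{n-1}^{k-1}\|\le2/d\quad\text{almost surely.}
\end{equation}

The second signal is a regularization. View $\bC^{d\times d}$ as a real Euclidean space of dimension $2d^2$, with $\langle X,Y\rangle=\re\tr X^*Y$. Let $\xi=(Y,P)$, where $Y$ is a point of this space and $P$ is a positive definite operator on it. We use the loss
\[
\ell(\xi,U)=\alpha\Big[\big\langle\sqrt d\,U-Y,\ (P^{-1}+I)(\sqrt d\,U-Y)\big\rangle+\tr P^{-1}+\ln\det P\Big].
\]
Suppose that $U\sim\mu$ has mean $G$, and let $\Sigma$ be the covariance operator of $\sqrt d\,U$. The expected loss has the unique minimizer $Y=\sqrt d\,G$, $P=I+\Sigma$. So
\[
\Lambda(\mu)=\alpha\big[2d^2+\tr\Sigma+\ln\det(I+\Sigma)\big].
\]
Since $0\le\ln\det(I+\Sigma)\le\tr\Sigma\le d^2$, the right--hand side of \eqref{eq:telescope} is at most $2\alpha d^2$. Thus \eqref{eq:info} gives
\begin{equation}\label{eq:info2}
\frac1{Nd^2}\sum_n\bE\,\KL(\mu_n^K)\le R+2\alpha+o(1).
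\end{equation}

In the next two lemmas $\mu$ is one of the laws $\mu_n^k$ with $k\ge0$. We let $U\sim\mu$ have mean $G$, and we put $\Delta=U-G$. For Hermitian $A$ define
\[
\Psi(A)=\bE_\mu[\Delta^*A\Delta].
\]
If $0\preceq A\preceq I$ then $0\preceq\Psi(A)\preceq I-G^*G\preceq I$. Because $U$ is unitary,
\begin{equation}\label{eq:conserve}
\tau(G^*AG)+\tau(\Psi(A))=\bE_\mu\,\tau(U^*AU)=\tau(A).
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
For every $W\in\bC^{d\times d}$,
\begin{equation}\label{eq:cov}
\bE_\mu|\tr W^*\Delta|^2\le\frac{\|W\|_F^2}{\alpha d}.
\end{equation}
Moreover, let $0\preceq A\preceq I$, $\|u\|,\|v\|\le2$ and $0<t\le1$. Except with $\mu$--probability $2e^{-\alpha^3t^2d/128}$,
\[
(Gu+\Delta v)^*A(Gu+\Delta v)\le u^*G^*AGu+v^*\Psi(A)v+2t .
\]
\end{lemma}
\begin{proof}
Let $X=\sqrt d\,\Delta$. In Lemma \ref{lem:mixture}(a), keep $P$ and shift $Y$ by $(2\alpha)^{-1}(P^{-1}+I)^{-1}W$. This gives
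\begin{equation}\label{eq:subg}
\bE_\mu e^{\langle W,X\rangle}\le\exp\frac{\langle W,(P^{-1}+I)^{-1}W\rangle}{4\alpha}\le\exp\frac{\|W\|_F^2}{4\alpha}.
\end{equation}
Hence $\Sigma\preceq I/(2\alpha)$ and $P\preceq I/\alpha$. Applying the bound on $\Sigma$ to $W$ and to $\mathrm{i}W$ proves \eqref{eq:cov}.

Now keep $Y$ and replace $P^{-1}$ by $P^{-1}-Q$, where $0\preceq Q\preceq\frac\alpha2I$. This operator is still positive definite, and Lemma \ref{lem:mixture}(a) gives
\[
\bE_\mu\exp\Big(\alpha\big[\langle X,QX\rangle+\tr Q+\ln\det(I-P^{1/2}QP^{1/2})\big]\Big)\le1 .
\]
The eigenvalues of $P^{1/2}QP^{1/2}$ lie in $[0,\frac12]$, where $\ln(1-s)\ge-s-s^2$. Also $\tr(PQ)=\tr Q+\bE_\mu\langle X,QX\rangle$. We obtain the Hanson--Wright inequality
\begin{equation}\label{eq:hw}
\bE_\mu\exp\Big(\alpha\big[\langle X,QX\rangle-\bE_\mu\langle X,QX\rangle\big]\Big)\le\exp\big(\|Q\|_F^2/\alpha\big).
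\end{equation}

The operator $Q_0:W\mapsto AWvv^*$ is positive semidefinite. It has norm at most $4$ and real rank at most $2d$, so $\|Q_0\|_F^2\le32d$. Moreover $\langle X,Q_0X\rangle=d\,v^*\Delta^*A\Delta v$. Markov's inequality and \eqref{eq:hw} with $Q=\alpha^2tQ_0/64$ give
\[
\mu\big(v^*\Delta^*A\Delta v>v^*\Psi(A)v+t\big)\le e^{-\alpha^3t^2d/128}.
\]
The cross term $2\re(u^*G^*A\Delta v)$ equals $\langle W,X\rangle$ for a matrix $W$ with $\|W\|_F\le8/\sqrt d$. By \eqref{eq:subg}, it exceeds $t$ with probability at most $e^{-\alpha t^2d/64}$.
\end{proof}

The next lemma shows that $\Psi$ has a very small range. It uses two standard facts.
\begin{itemize}
\item For Hermitian $d\times d$ matrices $M_a$ and independent standard Gaussians $g_a$, one has $\bE\|\sum_ag_aM_a\|\le(2\ln(2d)\,\|\sum_aM_a^2\|)^{1/2}$ \citep[Chapter 4]{tropp2015}.
\item For a seminorm $|\cdot|$ on a Euclidean space with standard Gaussian vector $g$, the Euclidean unit ball is covered by at most $\exp(C(\bE|g|/t)^2)$ balls of $|\cdot|$--radius $t$, where $C$ is absolute. This is the dual Sudakov inequality \citep{pajor1986}.
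\end{itemize}

\begin{lemma}[A polynomial net]\label{lem:net}
For $t>0$, the set $\{\Psi(A):0\preceq A\preceq I\}$ contains a $t$--net for the operator norm with at most $M=(2d)^{C'/(\alpha t^2)}$ elements, where $C'$ is absolute.
\end{lemma}
\begin{proof}
Let $f$ be a complex random variable and put $W=\bE_\mu[\bar f\Delta]$. Then $\|W\|_F^2=\bE_\mu[\bar f\tr W^*\Delta]$. The Cauchy--Schwarz inequality and \eqref{eq:cov} give
\[
\sum_{l,j}\big|\bE_\mu[\bar f\Delta_{lj}]\big|^2\le\frac{\bE_\mu|f|^2}{\alpha d}.
\]
Let $(F_a)$ be an orthonormal basis of the real space of Hermitian matrices. It is also an orthonormal basis of $\bC^{d\times d}$ over $\bC$. For a unit vector $v$ we have $(\Psi(F_a)v)_j=\sum_{l,i}(F_a)_{li}\,\bE_\mu[\overline{\Delta_{lj}}(\Delta v)_i]$. By Parseval's identity and the previous bound,
\[
\sum_a\|\Psi(F_a)v\|^2=\sum_i\sum_{l,j}\big|\bE_\mu[\overline{\Delta_{lj}}(\Delta v)_i]\big|^2\le\frac{\bE_\mu\|\Delta v\|^2}{\alpha d}\le\frac1{\alpha d}.
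\]
Thus $\|\sum_a\Psi(F_a)^2\|\le1/(\alpha d)$. The seminorm $|A|=\sqrt d\,\|\Psi(A)\|$ therefore has Gaussian mean at most $(2\ln(2d)/\alpha)^{1/2}$. If $0\preceq A\preceq I$, then $A/\sqrt d$ lies in the Frobenius unit ball. Apply the dual Sudakov inequality with radius $t/2$. It bounds the size of any subset of $\{\Psi(A)\}$ whose mutual distances exceed $t$, and a maximal such subset is a $t$--net.
\end{proof}

The net can be chosen measurably in $\mu$, by greedy selection along a fixed dense sequence of matrices $A$.

\begin{lemma}[The errors remain spread out]\label{lem:iso}
Condition \eqref{eq:spread} holds with $L=1$ and $\zeta=o(1)$.
\end{lemma}
\begin{proof}
Define
\[
p_n(t)=\max_{-1\le k\le K}\ \bE\Big[\sup_{0\preceq A\preceq I}\bP\big((e_n^k)^*Ae_n^k>\tau(A)+t\ \big|\ \cF_k\big)\Big].
\]
The supremum may be restricted to a countable dense set. Hence, for each $k$, the expectation is the supremum of $\bP((e_n^k)^*Ae_n^k>\tau(A)+t)$ over $\cF_k$--measurable $A$. It also bounds this probability for any random $A$ that is independent of $e_n^k$ given $\cF_k$.

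We prove by induction on $n$ that for every $t>0$ there is $c=c(n,t,\alpha)>0$ with $p_n(t)\le e^{-cd}$ for large $d$. For $k=-1$, the vector $e_n^{-1}=z_n$ is conditionally uniform on the sphere, and the bound is the concentration of a Lipschitz function around its mean. For $n=0$ and $k\ge0$ we have $e_0^k=0$.

Let $n\ge1$, $k\ge0$ and $0<t\le1$, and let $A$ be $\cF_k$--measurable. Let $G,\Delta,\Psi$ refer to $\mu_n^k$, and put $u=e_{n-1}^k$ and $v=e_{n-1}^{k-1}$. By \eqref{eq:rec},
\[
e_n^k=Gu+\Delta v+\Delta m_{n-1}^{k-1}.
\]
By \eqref{eq:eager}, dropping the last term decreases $(e_n^k)^*Ae_n^k$ by at most $8/d$, which is at most $t$ for large $d$. We exclude three events.

\emph{(i)} Given $\cF_k$, the matrix $U_n$ is independent of $(u,v)$. By Lemma \ref{lem:conc}, except with probability $2e^{-\alpha^3t^2d/128}$,
\[
(e_n^k)^*Ae_n^k\le u^*G^*AGu+v^*\Psi(A)v+3t .
\]

\emph{(ii)} The matrix $G^*AG$ is $\cF_k$--measurable. So $u^*G^*AGu\le\tau(G^*AG)+t$, except with probability $p_{n-1}(t)$.

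\emph{(iii)} The matrix $\Psi(A)$ need not be $\cF_{k-1}$--measurable, and it may be correlated with $v$. However, the net of Lemma \ref{lem:net} depends only on $\mu_n^k$. By (P), it is independent of $v$ given $\cF_{k-1}$. Except with probability $Mp_{n-1}(t)$, every element $S$ of the net therefore satisfies $v^*Sv\le\tau(S)+t$. Choose $S$ with $\|\Psi(A)-S\|\le t$. Since $\|v\|^2\le4$, we get
\[
v^*\Psi(A)v\le v^*Sv+4t\le\tau(\Psi(A))+6t .
\]

Outside these events, \eqref{eq:conserve} gives $(e_n^k)^*Ae_n^k\le\tau(A)+10t$. The excluded probability is at most
\[
(M+1)\,p_{n-1}(t)+2e^{-\alpha^3t^2d/128}.
\]
It is exponentially small because $M$ is polynomial in $d$. This completes the induction.

Finally, $\bE[(e_n^k)^*Ae_n^k]\le\bE\,\tau(A)+t+4p_n(t)$ for every $t>0$, which proves the lemma.
\end{proof}

We now apply Lemma \ref{lem:delay} with $\omega=1$, $L=1$ and $\zeta=o(1)$. We then use Proposition \ref{prop:rd}(a), followed by Jensen's inequality for the convex decreasing function $D$ and \eqref{eq:info2}:
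\[
K+1\ \ge\ \sum_{n=1}^N\big(\bE\,\tau(\Gamma_n^K)-\varepsilon^2\big)-o(1)\ \ge\ N\big(D(R+2\alpha)-\varepsilon^2\big)-o(1).
\]
Letting $d\to\infty$ and then $\alpha\to0$ gives the lower bound. \qed

\subsection{Proof of Proposition \ref{prop:binomial} and of Theorem \ref{th:exact}: Upper Bound}\label{asec:upper}
\begin{proof}[Proof of Proposition \ref{prop:binomial}]
Put $b_n^{-1}=0$ for all $n\ge0$ and $\Delta_n=U_n-G_n$. For $n\ge1$ and $k\ge0$,
\begin{equation}\label{eq:perr}
z_n-b_n^k=G_n(z_{n-1}-b_{n-1}^k)+\Delta_n(z_{n-1}-b_{n-1}^{k-1}).
\end{equation}
The two vectors in parentheses are independent of $(U_n,W_n)$. Moreover $G_n^*G_n=(1-D)I$, $\bE[G_n^*\Delta_n]=0$ and $\bE[\Delta_n^*\Delta_n]=DI$. Thus $\pi_n^k=\bE\|z_n-b_n^k\|^2$ satisfies
\[
\pi_n^k=(1-D)\pi_{n-1}^k+D\pi_{n-1}^{k-1},
\]
with $\pi_n^{-1}=1$, and $\pi_0^k=0$ for $k\ge0$. The binomial tails satisfy the same recursion with the same boundary values.
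\end{proof}

\paragraph{Reduction to Haar flows}
Let the seed contain independent Haar matrices $V_1,\dots,V_N$, and put $V_0=I$. For any fixed flows, the matrices $V_nU_nV_{n-1}^*$ are independent and Haar distributed, and their trajectory is $V_nz_n$. It therefore suffices to give a method for independent Haar flows.

\paragraph{The method}
Choose $0<r<R$ with $ND(r)<ND(R)+1$. In the setup, each worker uses Proposition \ref{prop:rd}(b), with an independent part of the seed, to publish $W_n$. Put $G_n=\sqrt{1-D_d}\,W_n$. Then perform
\[
K=\Big\lceil ND_d+\sqrt{N\ln(2/\varepsilon)}\Big\rceil
\]
iterations of \eqref{eq:parareal}, with two changes. Each new $b_n^k$ is projected onto the unit ball. Each published vector $U_nb_{n-1}^{k-1}$ is rounded to a fixed $\rho$--net of the unit ball, where $\rho=\varepsilon/(2N)$.

The iterations cost $O(Kd\ln(3/\rho))=o(d^2)$ bits per worker. For large $d$ the rate is therefore at most $R$, and $K\le ND(R)+\sqrt{N\ln(2/\varepsilon)}+2$.

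\paragraph{The error}
The projection does not increase the distance to $z_n$, and the rounding adds at most $\rho$ to \eqref{eq:perr}. The iterates at node $n-1$ are still independent of $(U_n,W_n)$. Hence $a_n^k=(\bE\|z_n-b_n^k\|^2)^{1/2}$ satisfies
\[
a_n^k\le\big((1-D_d)(a_{n-1}^k)^2+D_d(a_{n-1}^{k-1})^2\big)^{1/2}+\rho .
\]
By induction and Minkowski's inequality, $a_n^k\le\bP(\Bin(n,D_d)>k)^{1/2}+n\rho$. For $k=K$, Hoeffding's inequality bounds the probability by $\varepsilon^2/4$. So $a_n^K\le\varepsilon$ for every $n\le N$. \qed

\subsection{Proofs of the Corollaries}\label{asec:cor}
\begin{proof}[Proof of Corollary \ref{cor:free}]
In (a) at most $(K+1)Ns$ bits are written. In (b) each product is a message of $2dw$ bits. Both claims follow from \eqref{eq:thousand}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:contract}]
Let $n_0$ be the minimum in the statement; we may assume $n_0\ge1$. Fix $U_n=I$ for $n>n_0$, so that the messages of these workers can be computed from the board. The vector $\lambda^{-n_0}b_{n_0}$ estimates $U_{n_0}\cdots U_1z_0$ with root mean square error at most $\varepsilon\lambda^{-n_0}\le\delta$. Apply Theorem \ref{th:finite} with $n_0$ sub--intervals.
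\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:track}]
Write $\bC^d=\bC z_0\oplus\bC^{d-1}$. We use the tracker to compute $V_N\cdots V_2x$, where worker $n\ge2$ holds an arbitrary $V_n\in\UU(d-1)$ and the unit vector $x\in\bC^{d-1}$ is the input.

During the first $\lceil\pi/\eta\rceil$ training steps, keep $U_1=I$ and move each other $U_n$ at constant speed along a shortest geodesic from $I$ to $1\oplus V_n$. These steps do not involve $x$, so they form a setup. Let $J=\lfloor N/4\rfloor$ and $\varphi=\min\{1,J\eta\}$. During the next $J$ steps, change only $U_1$, rotating $z_0$ towards $x$ by the angle $\varphi/J$ per step. The messages of worker $1$ can be computed from the board. At the end,
\[
z_N=\cos\varphi\;z_0+\sin\varphi\;V_N\cdots V_2x .
\]

Suppose that the tracking error is always at most $\frac12\sin\varphi$. We then have a method with error $1/2$ in the final state, for $N-1$ sub--intervals in dimension $d-1$, with $J$ iterations. Each worker writes at most
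\[
s\big(\lceil\pi/\eta\rceil+J\big)\le5s(N+1/\eta)\le(d-1)^2/1000
\]
bits. By \eqref{eq:thousand}, $J+1\ge(N-1)/2$, which is false for $N\ge8$. Hence some tracking error exceeds $\frac12\sin\varphi\ge\varphi/3\ge\min\{1,N\eta\}/24$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Additional Theoretical Results}
This appendix concerns a single Haar matrix and does not use Appendix \ref{asec:proofs}.

\subsection{Entropy Controls the Determinant of the Residual}\label{asec:logdet}
\begin{lemma}\label{lem:logdet}
Let $d\ge2$ and let $\mu$ be a probability measure on $\UU(d)$ with mean $G$. Then
\[
\KL(\mu)\ \ge\ -\frac{d-1}2\ln\det(I-G^*G)\ \ge\ \frac{d^2}4\,\tau\big(-\ln(I-G^*G)\big).
\]
\end{lemma}
\begin{proof}
Let $\sigma$ be the uniform measure on the unit sphere of $\bR^q$, $q\ge2$. Let $\nu$ be a law on this sphere with finite relative entropy and mean $y$, so that $\|y\|<1$. By Newton's shell theorem, $\int\|x-y\|^{2-q}\sigma(\mathrm{d}x)=1$. The variational formula for relative entropy and Jensen's inequality give
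\[
\KL(\nu\|\sigma)\ge-\Big(\frac q2-1\Big)\bE_\nu\ln\|x-y\|^2\ge-\Big(\frac q2-1\Big)\ln(1-\|y\|^2).
\]

We may assume $\KL(\mu)<\infty$. Let $s_1\ge\dots\ge s_d$ be the singular values of $G$, with right singular vectors $v_1,\dots,v_d$. Under Haar measure and given $Uv_1,\dots,Uv_{j-1}$, the vector $Uv_j$ is uniform on a sphere with $q=2(d-j+1)$. Apply the chain rule and the bound above to these successive conditional laws. Since $y\mapsto-\ln(1-\|y\|^2)$ is convex and $\|\bE_\mu Uv_j\|=s_j$, we obtain
\[
\KL(\mu)\ge\sum_{j=1}^d(d-j)\big(-\ln(1-s_j^2)\big).
\]
Both factors are nonincreasing in $j$. Chebyshev's sum inequality lets us replace $d-j$ by its average $(d-1)/2$, which is at least $d/4$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rd}}\label{asec:rd}
We use three published results.

\paragraph{The Gross--Witten--Wadia integral}
For $t\ge0$ let $F_d(t)=d^{-2}\ln\int e^{2td\re\tr U}\dd U$, with $\mathrm{d}U$ the Haar measure. Then \citep{johansson1998}
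\[
F_d(t)\longrightarrow F(t)=\begin{cases}t^2,&t\le\frac12,\\ 2t-\frac12\ln(2t)-\frac34,&t\ge\frac12.\end{cases}
\]
For $0<r\le\frac14$ put $t_r=\sqrt r$, and for $r\ge\frac14$ put $t_r=\frac12e^{2r-1/2}$. With $a_r=F'(t_r)/2$, a direct calculation gives
\begin{equation}\label{eq:legendre}
2t_ra_r-F(t_r)=r,\qquad 1-a_r^2=D(r).
\end{equation}

\paragraph{A coupling of Young diagrams}
For a probability vector $p\in\bR^d$, the Schur--Weyl distribution $\mathrm{SW}^k(p)$ gives mass $f^\lambda s_\lambda(p)$ to each partition $\lambda$ of $k$ with at most $d$ rows. Here $f^\lambda$ is the number of standard tableaux and $s_\lambda$ is the Schur polynomial. If $p'$ majorizes $p$, then $\lambda\sim\mathrm{SW}^k(p)$ and $\lambda'\sim\mathrm{SW}^k(p')$ can be coupled so that $\lambda'$ dominates $\lambda$ \citep[Theorem 1.11]{odonnell2016}.

\paragraph{One--shot coding}
Let $(U,W)$ have a joint law with mutual information $\iota$ bits. Using a seed independent of $U$, an encoder who sees $U$ can send a prefix--free message of expected length at most $\iota+\log_2(\iota+1)+5$, from which the decoder produces $W$ with exactly this joint law \citep{li2018}.

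\medskip
The coupling shows that among test matrices of a given Frobenius norm, multiples of the identity have the largest exponential moment.

\begin{lemma}\label{lem:compare}
Let $A\in\bC^{d\times d}$ and $a=\|A\|_F/\sqrt d$. Then $\int e^{\re\tr A^*U}\dd U\le\int e^{a\re\tr U}\dd U$.
\end{lemma}
\begin{proof}
Assume $A\ne0$. Haar measure is invariant under multiplication by a phase, so the left--hand side equals
\[
\sum_{k\ge0}\frac1{4^k(k!)^2}\int|\tr A^*U|^{2k}\dd U .
\]
Expand $(\tr X)^k=\sum_\lambda f^\lambda s_\lambda(X)$. Use Schur orthogonality and the hook--content formula $s_\lambda(I)=\frac{f^\lambda}{k!}\prod_{(i,j)\in\lambda}(d+j-i)$. This gives
\[
\int|\tr A^*U|^{2k}\dd U=\sum_\lambda\frac{(f^\lambda)^2s_\lambda(A^*A)}{s_\lambda(I)}
=k!\,\|A\|_F^{2k}\ \bE_{\lambda\sim\mathrm{SW}^k(p)}\prod_{(i,j)\in\lambda}\frac1{d+j-i},
\]
where $p$ is the spectrum of $A^*A/\|A\|_F^2$.

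The dominance order is generated by moving a box to a higher row, and such a move increases $j-i$. So the product is nonincreasing in this order. Every $p$ majorizes the uniform vector. By the coupling, each moment is at most its value for $A=aI$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rd}(a)]
Let $\varrho=\|G\|_F/\sqrt d$, so that $\tau(I-G^*G)=1-\varrho^2$. We may assume $\varrho>0$. Test $\mu$ against $\re\tr A^*U$ with $A=2tdG/\varrho$. The variational formula for relative entropy and Lemma \ref{lem:compare} give
\[
\KL(\mu)/d^2\ge2t\varrho-F_d(t).
\]
Fix $r>0$ and take $t=t_r$. By \eqref{eq:legendre}, every $\mu$ with $\KL(\mu)\le rd^2$ has $\varrho\le a_r+o(1)$, and hence $1-\varrho^2\ge D(r)-o(1)$. The error term depends only on $r$ and $d$.

Given $\delta>0$, choose $0=r_0<r_1<\dots<r_J$ with $D(r_{j-1})-D(r_j)\le\delta$ and $D(r_J)\le\delta$. Apply the bound at $r_1,\dots,r_J$. For large $d$ and every $\mu$, this gives $1-\varrho^2\ge D(\KL(\mu)/d^2)-2\delta$.
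\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rd}(b)]
Let $W$ be Haar distributed. Let $V$ be independent of $W$, with density proportional to $e^{2t_rd\re\tr V}$ with respect to Haar measure. Then $U=WV$ is Haar distributed.

The law of $V$ is invariant under conjugation and under $V\mapsto V^*$. Hence $\bE V=a_{r,d}I$ with $a_{r,d}=F_d'(t_r)/2\ge0$, and $\bE[U\mid W]=a_{r,d}W$. The functions $F_d$ are convex and $F$ is differentiable, so $a_{r,d}\to a_r$. By \eqref{eq:legendre}, $D_d:=1-a_{r,d}^2$ tends to $D(r)$. The mutual information of $U$ and $W$ is the relative entropy of the law of $V$, which in nats is
\[
d^2\big(2t_ra_{r,d}-F_d(t_r)\big)=(r+o(1))d^2 .
\]
One--shot coding provides the required message.
\end{proof}

\end{document}
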